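\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Exact Recovery of Two Layer ReLU Networks\\ by Gaussian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

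\begin{document}
\maketitle

\begin{abstract}
A two-layer ReLU network with weights $\UU^*\in\R^{m\times k}$ and $\V^*\in\R^{k\times d}$ assigns to the examples $\X\in\R^{d\times n}$ the labels $\A=\UU^*f(\V^*\X)$, where $f(t)=\max\{t,0\}$ acts on each entry. Bakshi, Jayaram and Woodruff proved that if both weight matrices have rank $k$ and the examples are Gaussian, then the weights can be computed \emph{exactly} from $\A$ and $\X$ in polynomial time. Their proof approximates the weights by tensor decomposition and then rounds the approximation.

In this work we give a short, self-contained proof in which nothing is approximated. The identity $f(t)^2=tf(t)$ turns each example into one linear equation, and the weights are read off from the solutions by intersecting subspaces. The proof also gives a stronger theorem. The algorithm is deterministic, and it succeeds with probability $1-\delta$ on $O(\kappa(\V^*)(kd+\log(1/\delta)))$ standard Gaussian examples, where $\kappa$ is the condition number. There is no dependence on $\kappa(\UU^*)$, and the same algorithm handles any input density under which every two hidden units can be told apart.
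\end{abstract}

\section{Introduction}

Training a neural network is NP-hard in the worst case, even when the network is very small \cite{BR92,BJW19}. Much of the theory of the subject therefore asks what becomes possible when the examples are random and the labels are produced by an unknown network of a known shape. The most one can ask for in such a model is to recover the weights of that network with no error at all.

We study this question for networks with one hidden layer of $k$ rectified linear units (ReLUs) and vector-valued output. The input consists of a matrix $\X\in\R^{d\times n}$, whose columns are the examples, and of the labels
\[
\A=\UU^*f(\V^*\X),\qquad f(t)=\max\{t,0\}.
\]
The unknown matrices $\UU^*\in\R^{m\times k}$ and $\V^*\in\R^{k\times d}$ both have rank $k$. A positive factor can be moved from a row of $\V^*$ to the matching column of $\UU^*$ without changing the labels, so we take the rows of $\V^*$ to be unit vectors. The order of the hidden units is also invisible. Accordingly, an algorithm \emph{recovers $\UU^*,\V^*$ exactly} if it outputs them up to a common permutation of the columns of $\UU^*$ and the rows of $\V^*$.

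The main theorem of Bakshi, Jayaram and Woodruff \cite[Theorem 7]{BJW19} states that $n=\poly(d,m,\kappa(\UU^*),\kappa(\V^*))$ Gaussian examples and $\poly(n)$ time suffice for exact recovery with high probability. We prove this theorem from scratch, using linear algebra and elementary probability.

\subsection{Our Contributions}

All of our upper bounds concern a single procedure, Algorithm 1.

\paragraph{Arbitrary Inputs.}
We first isolate a deterministic property of the examples, called \emph{rigidity} (Definition \ref{def:rigid}). Informally, it says that the data satisfy no accidental quadratic equations of a certain form.

\medskip
\noindent\textbf{Theorem \ref{thm:rigid}.} \textit{Algorithm 1 is deterministic and runs in time $\poly(n,m,d)$. If $\X$ is rigid, then it recovers $\UU^*,\V^*$ exactly.}

\paragraph{Gaussian Inputs.}
We then show that random examples are rigid, which gives the main theorem.

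\medskip
\noindent\textbf{Theorem \ref{thm:main}.} \textit{Let $\A=\UU^*f(\V^*\X)$, where $\UU^*\in\R^{m\times k}$ and $\V^*\in\R^{k\times d}$ have rank $k$, and the $n$ columns of $\X$ are i.i.d.\ $\mathcal N(0,\Sig)$ with $\Sig$ of full rank. Let $\kappa=\kappa(\V^*)\sqrt{\kappa(\Sig)}$ and $\delta\in(0,1)$. If}
\[
n\ge4\pi\kappa\,\big(2kd+\ln(1/\delta)\big),
\]
\textit{then with probability at least $1-\delta$ Algorithm 1 recovers $\UU^*,\V^*$ exactly, in time $\poly(n,m,d)$.}

\medskip
Taking $\delta=1/\poly(d,m)$ and $n\ge m$ gives Theorem 7 of \cite{BJW19}, together with its extension to general covariance, in the same model of computation. Our bound does not involve $\kappa(\UU^*)$, and the algorithm is not told $k$, $\Sig$ or any condition number. Two complements follow quickly. The examples need not be Gaussian or even symmetric (Corollary \ref{cor:general}), and the linear dependence on $\kappa(\V^*)$ cannot be improved (Lemma \ref{lem:lower}).

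Our subject is the noiseless ReLU theorem only. We do not reprove the separate results of \cite{BJW19} on noisy labels or rank-deficient $\UU^*$. The appendix of that paper also outlines an extension to other rectified activations. Of these, our method covers the integer powers of the ReLU (Appendix \ref{app:powers}).

\subsection{Related Work}

We describe the approaches nearest to ours and the ideas that we take from them.

\paragraph{Tensor Decomposition and Rounding.}
The proof in \cite{BJW19} has two stages. The first approximates the rows of $\V^*$, up to sign, by the tensor method of Janzamin, Sedghi and Anandkumar \cite{JSA15}. That method is adapted to the ReLU through polynomial approximation and a bound on variation distance. The second stage thresholds the approximation to find where $f(\V^*\X)$ vanishes. It then uses the uniqueness of sparse vectors in the row span of $\A$ to fix the signs and remove the error.

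The first stage can now be streamlined. Awasthi, Tang and Vijayaraghavan \cite{ATV21}, who treat scalar outputs and allow biases, work directly with Hermite coefficients and apply the robust analysis of Jennrich's algorithm from \cite{BCMV14}. A proof of exact recovery along those lines still needs concentration of empirical moments, a perturbation analysis of the decomposition, and the rounding stage. Ours needs none of the three.

\paragraph{Linearization.}
The closest work to ours is that of Ge, Kuditipudi, Li and Wang \cite{GKLW19} on symmetric input distributions. They look for vectors $w$ whose inner product with the label is the output of a single ReLU. They characterize these vectors by quadratic equations, linearize the equations as in the FOOBI algorithm \cite{DCC07}, and separate the solutions by simultaneous diagonalization. Their ``pure neuron detector'' can be read as the identity $f(t)^2=tf(t)$ averaged against $x\otimes x$, with the weight vector of the neuron replaced by a moment estimator. From finitely many examples this yields approximate weights, which are made exact by rounding in \cite[Section 4.3]{BJW19}.

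The plan of linearizing a quadratic test for single neurons is thus due to \cite{GKLW19}. We depart from it in two ways. We keep the weight vector as an unknown and impose the identity on every example, so that no moment is estimated. We also separate the neurons using the examples themselves, so that no eigenvector is computed.

\paragraph{Polynomials Vanishing on the Data.}
The identity $f(t)^2=tf(t)$ is the familiar complementarity condition for the ReLU, used for instance in the verification of networks \cite{RSL18}. Arora and Ge \cite{AG11} solve learning problems by linearizing a polynomial equation that each example satisfies. Vidal, Ma and Sastry \cite{VMS05} learn a union of subspaces by fitting polynomials that vanish on the data and differentiating them at data points. The first two steps of our algorithm follow this pattern. The degree used in \cite{VMS05} is the number of subspaces, which for the graph of our network is $2^k$. We show that degree two is enough here.

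\paragraph{Other Models.}
Wang et al.\ \cite{WHLC22} learn two-layer residual units with non-negative first-layer weights by convex programming, without assuming symmetric inputs. Recent works \cite{DDWZ26,Zhe26} learn positive combinations of ReLUs in polynomial time. They concern scalar labels, for which $\UU^*$ has rank one.

\subsection{Our Techniques}

\paragraph{One Linear System.}
Let $v_i$ be the $i$-th row of $\V^*$, and let $w_i^T$ be the $i$-th row of a left inverse of $\UU^*$. An example $x$ with label $a$ has $w_i^Ta=f(v_ix)$, and so
\[
(w_i^Ta)^2=(w_i^Ta)(v_ix).
\]
This has the form $a^T\PP a=a^T\QQ x$, which is linear in the matrices $\PP$ and $\QQ$. We compute all pairs $(\PP,\QQ)$ that satisfy this equation on every example.

\paragraph{Intersecting Subspaces.}
The solution that comes from unit $i$ has $a^T\QQ=f(v_ix)\,v_i$. Thus, if there are no accidental solutions, the vectors $a^T\QQ$ sweep out the span of those $v_i$ that are active on $x$. Intersecting these spans over suitable examples leaves a single line. Its orientation is given by any example that was used.

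\paragraph{Excluding Accidental Solutions.}
On each of the $2^k$ regions where the network is linear, a candidate equation is a quadratic polynomial in $x$. Most regions may contain no example. However, in the coordinates $g_i=v_ix$, the coefficient of $g_ig_l$ depends only on whether the two units $i$ and $l$ are active. A wrong candidate is therefore refuted by an event that involves at most \emph{two} units, and such events are not rare.

\subsection{Roadmap}
Section \ref{sec:rigid} gives the algorithm and proves it correct for rigid $\X$. Section \ref{sec:gauss} shows that Gaussian examples are rigid, which completes the proof of Theorem \ref{thm:main}. Sections \ref{sec:general} and \ref{sec:lower} and Appendix \ref{app:powers} contain complements that the main proof does not use.

\subsection{Preliminaries}
We write $[k]=\{1,\dots,k\}$, $e_i$ for a standard basis vector, and $\CC_{i,*}$ for the $i$-th row of a matrix $\CC$. For a matrix $\W$ of full rank, $\kappa(\W)=\sigma_{\max}(\W)/\sigma_{\min}(\W)$. The rows $v_1,\dots,v_k$ of $\V^*$ are row vectors. We put $\Z=f(\V^*\X)$, and we write $x^j,z^j,a^j$ for the $j$-th columns of $\X,\Z,\A$, so that $a^j=\UU^*z^j$.

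The \emph{sign pattern} of $x\in\R^d$ is the set of active units $S(x)=\{i\in[k]:v_ix>0\}$, and we abbreviate $S_j=S(x^j)$. For $S\subseteq[k]$ let $E_S=\spn\{v_i:i\in S\}$. The $v_i$ are linearly independent, so $E_S\cap E_T=E_{S\cap T}$, and $v_i\in E_S$ if and only if $i\in S$. We use the standard fact that the zero set of a non-zero real polynomial has Lebesgue measure zero.

As in \cite{BJW19}, time is measured in the real RAM model. Square roots are used only to normalize the $k$ output rows.

\section{Exact Solution when $\X$ is Rigid}\label{sec:rigid}

In this section $\X$ is a fixed matrix. We begin with the property that we need from it. The property is phrased in terms of the hidden layer and appears only in the analysis.

\begin{definition}[Rigidity]\label{def:rigid}
A pair $(\BB,\CC)\in\R^{k\times k}\times\R^{k\times d}$ \emph{holds at} $x\in\R^d$ if
\[
z^T\BB z=z^T\CC x,\qquad\text{where }z=f(\V^*x).
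\]
The pair is \emph{aligned} if $\CC_{i,*}=\BB_{i,i}\,v_i$ for all $i\in[k]$. The matrix $\X$ is \emph{rigid} if every pair that holds at all columns of $\X$ is aligned.
\end{definition}

The algorithm is given below. Subspaces are stored as bases, and the algorithm stops and reports failure if a step is not well defined.

\begin{mdframed}[frametitle={Algorithm 1: ExactRecovery$(\A,\X)$},frametitlerule=true,nobreak=true]
\texttt{Input:} Labels $\A\in\R^{m\times n}$ and examples $\X\in\R^{d\times n}$.
\begin{enumerate}
\item Compute the space $\mathcal R$ of all $(\PP,\QQ)\in\R^{m\times m}\times\R^{m\times d}$ that solve the linear system
\[
(a^j)^T\PP a^j=(a^j)^T\QQ x^j\qquad\text{for all }j\in[n].
\]
\item For each $j\in[n]$, compute the subspace $L_j=\{(a^j)^T\QQ:(\PP,\QQ)\in\mathcal R\}$ of $\R^{1\times d}$.
\item For $t=1,\dots,\rank(\A)$:
\begin{enumerate}
\item Let $F=\spn\{\hat v_1,\dots,\hat v_{t-1}\}$ and $L=\R^{1\times d}$.
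\item For $j=1,\dots,n$: if $L\cap L_j\not\subseteq F$, then \emph{accept} $j$ and replace $L$ by $L\cap L_j$.
\item Let $\hat v_t$ be the unit vector in $L$ with $\hat v_tx^j>0$, where $j$ is the last accepted index.
\end{enumerate}
\item Let $\V$ be the matrix with rows $\hat v_1,\hat v_2,\dots$, and solve $\UU f(\V\X)=\A$ for $\UU$.
\end{enumerate}
\texttt{Output:} $\UU,\V$.
\end{mdframed}

\begin{lemma}\label{lem:structure}
If $\X$ is rigid, then:
\begin{enumerate}
\item[(a)] $\Z$ has rank $k$.
\item[(b)] For all distinct $i,l\in[k]$, some $S_j$ contains $i$ but not $l$.
\item[(c)] $L_j=E_{S_j}$ for all $j\in[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $y^T\Z=0$, then $(yy^T,0)$ holds at every example and is therefore aligned. Thus $y_i^2v_i=0$ for all $i$, and $y=0$.

(b) Suppose that every $S_j$ containing $i$ also contains $l$. Then $z^j_iz^j_l=z^j_i\,(v_lx^j)$ for all $j$, so $(e_ie_l^T,\,e_iv_l)$ holds at every example. This pair has $\BB_{i,i}=0$ and $\CC_{i,*}=v_l\ne0$, contradicting rigidity.

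(c) Let $(\PP,\QQ)\in\mathcal R$. Since $a^j=\UU^*z^j$, the pair $(\BB,\CC)=\big((\UU^*)^T\PP\UU^*,\,(\UU^*)^T\QQ\big)$ holds at every example. It is therefore aligned, and
\[
(a^j)^T\QQ=(z^j)^T\CC=\sum_{i\in S_j}z^j_i\,\BB_{i,i}\,v_i\in E_{S_j}.
\]
Conversely, $\UU^*$ has rank $k$, so for each $i$ there is a $w_i\in\R^m$ with $w_i^T\UU^*=e_i^T$. Then $w_i^Ta^j=f(v_ix^j)$ for all $j$, and the identity $f(t)^2=tf(t)$ shows that $(w_iw_i^T,\,w_iv_i)\in\mathcal R$. Hence $L_j$ contains $f(v_ix^j)\,v_i$, which is a non-zero multiple of $v_i$ when $i\in S_j$.
\end{proof}

\begin{theorem}\label{thm:rigid}
Algorithm 1 is deterministic and runs in time $\poly(n,m,d)$. If $\X$ is rigid, then it recovers $\UU^*,\V^*$ exactly.
\end{theorem}

\begin{proof}
Step 1 solves $n$ linear equations in $m(m+d)$ unknowns. The remaining steps compute polynomially many images, intersections and inclusions of subspaces, and solve one more linear system. Each of these is a Gaussian elimination, which gives the running time.

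Let $\X$ be rigid. By Lemma \ref{lem:structure}(a), $\A=\UU^*\Z$ has rank $k$, so Step 3 has $k$ rounds. We claim that each round finds a new row of $\V^*$. By induction, $F=E_T$ at the start of a round, where $T\subsetneq[k]$ indexes the rows found so far.

Some index is accepted. Otherwise $L_j\subseteq F$ for all $j$, so $S_j\subseteq T$ for all $j$ by part (c), and $\Z$ has a zero row, contrary to part (a). By part (c), the scan therefore ends with $L=E_S$, where $S$ is the intersection of the sets $S_j$ over the accepted $j$. The acceptance rule ensures that $L\not\subseteq F$, so we may pick $i\in S\setminus T$.

Since $L$ only shrinks, $v_i\in L\setminus F$ throughout the scan. Hence \emph{every} $j$ with $i\in S_j$ was accepted, and part (b) gives $S=\{i\}$. So $L$ is the line spanned by $v_i$. As $v_ix^j>0$ for each accepted $j$, Step 3(c) returns $v_i$. This proves the claim.

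Thus $\V$ is $\V^*$ with its rows permuted. By part (a), the system in Step 4 has only one solution, which is $\UU^*$ with its columns permuted in the same way.
\end{proof}

\section{Exact Recovery in Polynomial Time for Gaussian Input}\label{sec:gauss}

In this section we show that random examples are rigid. We use only the following property of the Gaussian distribution.

\begin{definition}[Separation]
Let $p>0$. A distribution $\mathcal D$ on $\R^d$ is \emph{$p$-separating} if it has a density and, for $x\sim\mathcal D$, all $i\in[k]$ and all $l\in[k]\setminus\{i\}$,
\[
\Pr[v_ix>0]\ge p\qquad\text{and}\qquad\Pr[v_ix>0\ge v_lx]\ge p.
\]
\end{definition}

The next lemma is the usual computation for a random hyperplane. A bound of the same order appears in \cite[Section 4.1]{BJW19}.

\begin{lemma}\label{lem:wedge}
If $\Sig$ has full rank, then $\mathcal N(0,\Sig)$ is $\frac1{2\pi\kappa}$-separating, where $\kappa=\kappa(\V^*)\sqrt{\kappa(\Sig)}$.
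\end{lemma}

\begin{proof}
The distribution has a density, and $\Pr[v_ix>0]=1/2$. Write $\V^*x=\W\xi$, where $\xi$ is standard Gaussian and $\W=\V^*\Sig^{1/2}$, and note that $\kappa(\W)\le\kappa$. Let $\theta$ be the angle between rows $i$ and $l$ of $\W$. The event $v_ix>0\ge v_lx$ says that the projection of $\xi$ onto the plane of these rows lies in a wedge of angle $\theta$. By rotational invariance, it has probability $\theta/(2\pi)$. Finally,
\[
\theta\ \ge\ \sin\theta\ =\ \frac{\min_{s\in\R}\|(e_i-se_l)^T\W\|_2}{\|e_i^T\W\|_2}\ \ge\ \frac{\sigma_{\min}(\W)}{\sigma_{\max}(\W)}\ \ge\ \frac1\kappa.\qedhere
\]
\end{proof}

We now show that one example has a fair chance of refuting any given pair that is not aligned.

\begin{lemma}\label{lem:refute}
Let $\mathcal D$ be $p$-separating, and let $(\BB,\CC)$ be a fixed pair that is not aligned. Then with probability at least $p$, the pair does not hold at $x\sim\mathcal D$.
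\end{lemma}

\begin{proof}
Extend $v_1,\dots,v_k$ to a basis $v_1,\dots,v_d$ of $\R^{1\times d}$. Put $g_l=v_lx$, so that $g=(g_1,\dots,g_d)$ has a density, and expand $\CC_{i,*}=\sum_{l\in[d]}c_{i,l}v_l$. For $S\subseteq[k]$ define the polynomial
\[
q_S(g)=\sum_{i\in S}\sum_{l\in S}\BB_{i,l}\,g_ig_l-\sum_{i\in S}\sum_{l\in[d]}c_{i,l}\,g_ig_l .
\]
The vector $z=f(\V^*x)$ has $z_i=g_i$ for $i\in S(x)$ and $z_i=0$ otherwise, so
\[
z^T\BB z-z^T\CC x=q_{S(x)}(g).
\]
Since the pair is not aligned, there is an $i\in[k]$ for which one of two cases occurs.
\begin{itemize}
\item $c_{i,i}\ne\BB_{i,i}$. Whenever $i\in S$, the coefficient of $g_i^2$ in $q_S$ is $\BB_{i,i}-c_{i,i}\ne0$.
\item $c_{i,l}\ne0$ for some $l\in[d]\setminus\{i\}$. Whenever $i\in S$ and $l\notin S$, the coefficient of $g_ig_l$ in $q_S$ is $-c_{i,l}\ne0$. (For $l>k$, the condition $l\notin S$ is automatic.)
\end{itemize}
In either case, separation shows that $q_{S(x)}$ is a non-zero polynomial with probability at least $p$. Moreover, $g$ almost surely avoids the zero sets of all the non-zero polynomials $q_S$, since there are finitely many of these sets and each has measure zero. Hence $q_{S(x)}(g)\ne0$ with probability at least $p$.
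\end{proof}

A standard dimension argument passes from one pair to all pairs at once.

\begin{lemma}\label{lem:rigid}
If $\X$ has $n\ge\frac2p\big(2kd+\ln(1/\delta)\big)$ i.i.d.\ columns from a $p$-separating distribution, then $\X$ is rigid with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $K_j$ be the linear space of pairs that hold at $x^1,\dots,x^j$. These spaces are nested, and $\dim K_0=k^2+kd\le2kd$. Put $\Phi_j=2^{\dim K_j}$ if $K_j$ contains a pair that is not aligned, and $\Phi_j=0$ otherwise. Then $\Phi_{j+1}\le\Phi_j$ always.

Condition on $x^1,\dots,x^j$. If $\Phi_j>0$, fix a pair in $K_j$ that is not aligned. By Lemma \ref{lem:refute}, this pair lies outside $K_{j+1}$ with probability at least $p$, and in that case $\Phi_{j+1}\le\Phi_j/2$. Thus $\mathbb E[\Phi_{j+1}]\le(1-p/2)\,\mathbb E[\Phi_j]$, and
\[
\Pr[\X\text{ is not rigid}]=\Pr[\Phi_n\ge1]\le\mathbb E[\Phi_n]\le2^{2kd}e^{-pn/2}\le\delta.\qedhere
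\]
\end{proof}

\begin{theorem}[Exact Recovery for Gaussian Input]\label{thm:main}
Let $\A=\UU^*f(\V^*\X)$, where $\UU^*\in\R^{m\times k}$ and $\V^*\in\R^{k\times d}$ have rank $k$, and the $n$ columns of $\X$ are i.i.d.\ $\mathcal N(0,\Sig)$ with $\Sig$ of full rank. Let $\kappa=\kappa(\V^*)\sqrt{\kappa(\Sig)}$ and $\delta\in(0,1)$. If $n\ge4\pi\kappa\,\big(2kd+\ln(1/\delta)\big)$, then with probability at least $1-\delta$ Algorithm 1 recovers $\UU^*,\V^*$ exactly, in time $\poly(n,m,d)$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:wedge} and \ref{lem:rigid}, $\X$ is rigid with probability at least $1-\delta$. Now apply Theorem \ref{thm:rigid}.
\end{proof}

\subsection{Extension to General Input Distributions}\label{sec:general}

Corollary 5 of \cite{BJW19} extends exact recovery to a mixture of a Gaussian and a symmetric distribution, by invoking \cite{GKLW19}. Our proof allows the second component to be arbitrary, and the first to be any separating distribution.

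\begin{corollary}\label{cor:general}
Let the columns of $\X$ be i.i.d.\ from the mixture $\gamma\mathcal D+(1-\gamma)\mathcal D'$, where $0<\gamma\le1$, $\mathcal D$ is $p$-separating and $\mathcal D'$ is any distribution on $\R^d$. If $n\ge\frac2{\gamma p}\big(2kd+\ln(1/\delta)\big)$, then Algorithm 1 recovers $\UU^*,\V^*$ exactly with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
The mixture satisfies the conclusion of Lemma \ref{lem:refute} with $\gamma p$ in place of $p$, and the proof of Lemma \ref{lem:rigid} uses nothing else about the distribution. Theorem \ref{thm:rigid} then applies.
\end{proof}

\subsection{Necessity of $\Omega(\kappa(\V^*))$ Examples}\label{sec:lower}

Lemma 16 of \cite{BJW19} gives a lower bound of order $\kappa(\V^*)$, using two nearly parallel units and a scalar output. The same idea works when $\UU^*$ has full column rank, and shows that Theorem \ref{thm:main} has the right dependence on $\kappa(\V^*)$.

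\begin{lemma}\label{lem:lower}
For each $\theta\in(0,\pi/2]$ there are two networks with $m=k=d=2$, invertible weight matrices and $\kappa(\V^*)=\Theta(1/\theta)$, such that an algorithm that recovers each of them with probability at least $2/3$ needs $n\ge\pi/(3\theta)$ standard Gaussian examples.
\end{lemma}

\begin{proof}
Let $v_1,v_2$ be unit vectors at angle $\theta$, and consider the networks
\[
x\mapsto\big(f(v_1x),\ f(v_2x)\big)\qquad\text{and}\qquad x\mapsto\big(f(v_1x),\ f((v_1+v_2)x)-f(v_1x)\big).
\]
Their weight matrices are invertible, and their normalized first layers have the distinct condition numbers $\cot(\theta/2)$ and $\cot(\theta/4)$. The labels agree unless $v_1x$ and $v_2x$ have opposite signs, which happens with probability $\theta/\pi$. The two success probabilities therefore sum to at most $1+n\theta/\pi$, and the bound follows.
\end{proof}

\appendix
\section{Generalizing to Powers of the ReLU}\label{app:powers}

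Let $f(t)=\max\{t,0\}^r$ for a known constant integer $r\ge1$. Let $H$ be the space of homogeneous polynomials of degree $r$ on $\R^d$, which has dimension $D=\binom{d+r-1}{r}$. We show that Theorem \ref{thm:main} and Corollary \ref{cor:general} hold with $D$ in place of $d$ in the sample bound.

Take the rows of $\QQ$ and $\CC$ to be elements of $H$, and read $\QQ x$ and $\CC x$ as their values at $x$. The spaces $L_j$, $L$ and $F$ now lie in $H$. Put $h_i(x)=(v_ix)^r$, and replace $v_i$ by $h_i$ in the definitions of $E_S$ and of an aligned pair. The $h_i$ are linearly independent, being the monomials $g_i^r$ in the coordinates of Lemma \ref{lem:refute}. Also $z_i=h_i(x)>0$ for $i\in S(x)$, and $z_i=0$ otherwise.

Lemma \ref{lem:structure} and the analysis of Step 3(b) use nothing more than this. So, with $F$ the span of the lines found earlier, each round ends with the line spanned by a new $h_i$. The gradient of a non-zero element of this line at an accepted example $x^j$ is a non-zero multiple of $v_i$. We normalize and orient it as in Step 3(c). Step 4 is unchanged.

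In Lemma \ref{lem:refute}, expand $\CC_{i,*}=\sum_\mu c_{i,\mu}\,\mu$ over the monomials $\mu$ of degree $r$ in $g$, so that
\[
q_S(g)=\sum_{i\in S}\sum_{l\in S}\BB_{i,l}\,g_i^rg_l^r-\sum_{i\in S}\sum_\mu c_{i,\mu}\,g_i^r\mu .
\]
Let $i\in S$. The coefficient of $g_i^{2r}$ is $\BB_{i,i}-c_{i,g_i^r}$. If $\mu$ is none of the monomials $g_l^r$ with $l\in S$, then $g_i^r\mu$ is not divisible by $g_l^r$ for any $l\in S\setminus\{i\}$, so its coefficient is $-c_{i,\mu}$. As before, a pair that is not aligned thus has $q_S\ne0$ whenever $S$ contains one specified unit and omits at most one other specified unit. Hence Lemma \ref{lem:refute} still holds, and Lemma \ref{lem:rigid} follows with $\dim K_0=k^2+kD\le2kD$.

\end{document}
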